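# Approximation Thresholds for Reoptimizing the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a prize-collecting Steiner tree can be approximated given an optimal solution of an instance that differs in at most k penalties or edge costs, for constant k. Let α\* be the best additive error, as a fraction of the total penalty, achievable from scratch in polynomial time. We prove that the approximation threshold is exactly 1 + kα\*/(k + α\*) for removing k terminals, and exactly 1 + α\* for adding terminals or increasing edge costs. Decreasing one edge cost is as hard as starting from scratch. The value of α\* is unknown, but unless P = NP it lies between 1/190 and 0.445, and then every further removed terminal makes the problem strictly harder. For the rooted k-MST problem, with threshold ρ\*, we prove that raising the quota by a constant has threshold exactly 2 − 1/ρ\*.

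## 1 Introduction

Reoptimization asks what a solved instance is worth once it has changed slightly. Think of a cable operator who has decided, at great computational expense, which households to serve and where to dig. Then a large customer leaves, or one trench becomes more expensive. The old plan may still be useful, but the new optimum may run through districts that it ignored. We measure how much the old plan helps.

The subject goes back to Schäffter [17], and the Minimum Steiner Tree problem (SMT) has been one of its main test cases [3, 7, 10]. From a σ-approximation algorithm for SMT, Bilò and Zych [5] obtained the ratio (3σ−2)/(2σ−1) + ε for removing a terminal and (2σ−1)/σ + ε for increasing an edge cost. Goyal and Mömke [14] improved both. Bilò [2] then gave approximation schemes for changing one terminal or one edge cost. Tight ratios above 1 are known for reoptimizing some weighted covering problems [4].

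In the Prize-Collecting Steiner Tree problem (PCST), a vertex may be left out at the price of a penalty. PCST has a 2-approximation [13] and a 1.7994-approximation [1]. We know of no earlier reoptimization algorithm that beats solving it from scratch. The complementary objective, collected prize minus cost, has no constant-factor approximation unless P = NP [11]. Its *additive* approximability, the constant α\* of the abstract, turns out to govern reoptimization.

For a constant number k of modifications and an exactly optimal old solution, we prove matching upper and lower bounds. The threshold is τ_k = 1 + kα\*/(k+α\*) for removing k terminals (Theorem 1). It is 1 + α\* for adding terminals or increasing edge costs (Theorem 2). If σ\* is the threshold of PCST itself and P ≠ NP, then

1 < τ₁ < τ₂ < ⋯ < 1 + α\* < σ\*.

So for these modifications the old optimum provably helps, but it never yields an approximation scheme.

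A σ-approximation for PCST has additive error 1 − 1/σ. Substituting this value gives precisely the two formulas of [5], now for PCST. With σ = 1.7994 they are below 1.308 and 1.445. We also show that the second formula is the exact threshold for a constant quota increase in the rooted k-MST problem (Theorem 3). Finally, a short reduction settles the case left open in Bilò's table [2, conference version]: in SMT, inserting a vertex that may shorten distances is as hard as solving from scratch (Proposition 1).

Our main tool is Lemma 1. It divides the graph into parts, inside each of which the old and the new optimum can be exchanged at negligible cost. Where the old optimum is present we copy it, and elsewhere we call an additive algorithm.

Several ingredients come from earlier work. Bounding a swap by testing the reverse swap against the old optimum is Bilò's idea [2]. Dynamic programming over distance cuts with few crossing edges is due to Blum et al. [6] and to Traub, Vygen and Zenklusen [18]. Li [15, 16] developed it for prize-collecting and asymmetric routing, using cells bounded by such cuts and repeated refinement. Lemmas 1 and 2 adapt this method to two solutions at once.

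## 2 Preliminaries

**Definition 1.** Prize-Collecting Steiner Tree problem (PCST)

*Instance:* a graph G = (V, E), costs c: E → ℚ≥0, a root r, and penalties π: V → ℚ≥0;
*Solution:* a connected subgraph T containing r;
*Objective:* minimize val(T) = c(T) + π(V ∖ T).

In set expressions a subgraph stands for its vertex set. Optimal solutions are taken to be trees. A *terminal* is a vertex whose penalty is so large that every 2-approximate solution contains it.

The *threshold* of a problem is the infimum of the ratios of its deterministic polynomial-time approximation algorithms. We write σ\* for the threshold of PCST. Let Π = π(V ∖ {r}), the value of the trivial solution {r}. An algorithm is *α-additive* if it runs in deterministic polynomial time and returns a solution of value at most opt + αΠ. Let α\* be the infimum of such α.

Each reoptimization problem receives an instance I = (G, c, r, π), an optimal tree Opt for I, and an instance I′ = (G, c′, r, π′). It asks for a solution of I′.

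1. **k-Terminal Removal:** c′ = c, π′ ≤ π, and at most k penalties differ.
2. **k-Change:** c′ ≥ c, and at most k costs and penalties differ in total. Special cases are **Terminal Addition**, where one penalty grows, and **Edge Cost Increase**, where one cost grows.
3. **Edge Cost Decrease:** one cost falls.

Our lower bounds for penalty changes only turn terminals into vertices of penalty 0, or conversely.

Let Opt′ be an optimal tree for I′, and let opt′ = val′(Opt′). Let M consist of r, the vertices whose penalty changes, and the endpoints of the edges whose cost changes. Put

Φ = π(V ∖ (Opt ∪ M)) and β = c′(Opt′) − π(Opt′ ∖ Opt).

Thus Φ is the penalty that the old optimum pays away from the modifications.

**Observation 1.** *If c′ ≥ c, then 0 ≤ β ≤ opt′ − Φ.*

*Proof.* The solution Opt ∪ Opt′ of I is no better than Opt, so β ≥ 0. As π = π′ outside M, we have Φ ≤ π(Opt′ ∖ Opt) + π′(V ∖ Opt′) = opt′ − β. ∎

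**Observation 2.** *A σ-approximation for PCST gives a (1 − 1/σ)-additive algorithm. Unless P = NP, α\* ≥ 1/190.*

*Proof.* The better of a σ-approximate solution and {r} has error at most min{(σ−1)opt, Π − opt} ≤ (1 − 1/σ)Π.

Given an SMT instance, take a minimum spanning tree of its terminals under shortest-path distances, and root it. Let the penalty of each non-root terminal be its distance to its parent, and let all other penalties be 0. Then Π is at most twice the SMT optimum. A PCST solution becomes a Steiner tree, of cost at most its value, when every missed terminal is joined to its parent. An α-additive algorithm therefore approximates SMT within 1 + 2α. Ratios below 96/95 are NP-hard for SMT [8]. ∎

An edge *leaves* a set if exactly one of its endpoints lies in it. For a subgraph or edge set H, we write H[W] for its restriction to W.

In a graph with unit costs, let d be the distance, and let Ball(S, x) = {v : d(v, S) ≤ x} for integers x ≥ 0. A *ball* is such a set with a single centre. A set is *q-simple* if it is a Boolean combination of at most q balls. For fixed q, the q-simple sets can be listed in polynomial time.

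For K ⊆ V, let mst(K) be the weight of a minimum spanning tree of K under d, with mst(∅) = 0. If this weight is finite, the corresponding shortest paths form a connected subgraph L(K) that contains K and costs at most mst(K).

To *subdivide* an n-vertex instance with parameters U, δ > 0, scale all numbers, including U, so that U = n/δ. Then replace each edge of cost c by a path of ⌊c⌋ + 1 unit edges whose inner vertices have penalty 0. A tree becomes more expensive by at most δU. Conversely, keeping only the completely used paths turns a solution of the subdivided instance into a solution of no greater value with the same original vertices.

## 3 The PCST Terminal Removal problem

We first develop tools that also serve the later sections. Fix a graph with unit costs, an edge set H and a vertex set M. The *ports* K(W) of a set W are its vertices that lie in M or on an edge of H leaving W.

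**Definition 2.** An ordered partition W₁, …, W_m of V is *q-good* if every prefix X_i = W₁ ∪ ⋯ ∪ W_i is q-simple and is left by at most q edges of H, and every part has at most q ports.

**Lemma 1.** *For all μ and δ > 0 there is a computable q with the following property. For every unit-cost graph, every H and every M with |M| ≤ μ, some q-good partition satisfies Σ_i mst(K(W_i)) ≤ δ|H|.*

*Proof.* Let ℓ = ⌈6/δ⌉.

*Refining a partition.* Take a b-good partition. Suppose that for each part W we have at most t nested families of h-simple sets, each set being left by at most h edges of H[W]. Label v ∈ W by the vector whose j-th entry counts the sets of the j-th family that miss v. Split W by labels and order the new parts lexicographically.

Since the families are nested, having label equal to a, or lexicographically at most a, is a Boolean combination of at most 2t of their members. A new prefix thus has the form X_{i−1} ∪ (X_i ∩ Y) for such a combination Y, and it is (2b + 2th)-simple. An edge leaving it either leaves X_{i−1}, or leaves X_i, or lies in H[W_i] and leaves one of those members. Similarly, a new part has at most b + 2th ports. The refined partition is therefore (2b + 2th)-good.

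*Cutting.* Start with P₀ = (V), which is (μ+1)-good. Suppose P_j is b_j-good. A ball centred at a port of a part W is *light* if at most b_jℓ edges of H[W] leave it. Obtain P_{j+1} by refining with one family per port, consisting of all light balls centred there. It is b_{j+1}-good for a number b_{j+1} depending only on b_j and ℓ.

Let g_j count the edges of H that lie inside a part of P_j but not inside a part of P_{j+1}. As Σ g_j ≤ |H|, some j < ℓ has g_j ≤ |H|/ℓ. Fix this j and put b = b_j. We continue from P_j.

*Separating.* Suppose a current part W′ has a nonempty set S of ports and a radius x such that Ball(S, x) misses a port of W′ and is left by no edge of H[W′]. Split W′ along this set, and repeat as long as possible.

No port is created, and both halves contain a port. So each part of P_j is split fewer than b times, and the process amounts to at most b refinements with t = 1 and h = b. The final partition is q-good for some q depending only on μ and δ.

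*Counting.* Let W′ be a final part with port set K ≠ ∅, and let W be the part of P_j containing it. Join two ports in K if their distance is at most y, and let κ(y) be the number of resulting components. Call (S, x) a *proper pair* if S is a component for y = 2x and S ≠ K. By Kruskal's algorithm,

mst(K) = Σ_{y≥0} (κ(y) − 1) ≤ 2 Σ_{x≥0} (κ(2x) − 1).

This is at most twice the number of proper pairs.

For a proper pair, Ball(S, x) misses K ∖ S. Since W′ cannot be split, H[W′] has an edge uv with d(u, S) = x and d(v, S) = x + 1. Choose p ∈ S with d(p, u) = x. Then p is a port of W, and uv leaves Ball(p, x). We count the proper pairs of all final parts in two groups.

- *Ball(p, x) is light.* Then uv is one of the g_j edges. Moreover, u determines the pair. Indeed, u determines W′, and every port in K ∖ S is farther than x from u. So x = d(u, K), and S is the component containing the ports nearest to u. There are at most 2g_j such pairs.
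- *Ball(p, x) is not light.* Here (p, x) determines the pair. An edge leaves Ball(p, x) for at most one x, so at most |H[W]|/(bℓ) radii qualify for each p. Summing over the at most b ports of each W gives at most |H|/ℓ pairs.

The sum in the lemma is thus at most 2(2g_j + |H|/ℓ) ≤ 6|H|/ℓ. ∎

We will apply Lemma 1 to a set H containing the unknown new optimum, so the algorithm has to search over partitions. Let 𝓛 be a list of connected subgraphs, called *pieces*. Put val_W(C) = c(C) + π(W ∖ C). For use in Section 5, we also fix a set R ⊆ V.

**Definition 3.** A *plan* consists of an ordered partition W₁, …, W_m with q-simple prefixes, a set F of edges joining different parts, and subgraphs C₁, …, C_m. A part is *active* if it contains r or an endpoint of F. We require the following.

- At most q edges of F leave each prefix.
- The graph whose nodes are the active parts and whose edges are F is connected.
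- If W_i is active, then C_i ∈ 𝓛, and C_i contains every vertex of W_i that is r or an endpoint of F. Otherwise C_i is empty.

The *value* of the plan is c(F) + Σ val_{W_i}(C_i). Its *count* is Σ |R ∩ W_i ∩ C_i|.

A piece may extend outside its part. The union of F and the C_i is a solution whose value is at most that of the plan. The number of its vertices in R is at least the count.

**Lemma 2.** *For fixed q, a plan of minimum value among those with at least a given count can be found in time polynomial in the sizes of G and 𝓛.*

*Proof.* Add an edge e₀ from r to a dummy vertex outside V, and regard it as part of F. A state consists of:

- a q-simple set X;
- a set F_X of at most q ordinary edges leaving X, together with e₀ if r ∈ X;
- a partition of F_X, recording which edges are connected through the parts inside X;
- the count so far.

There are polynomially many states.

A transition from X to X′ ⊋ X adds the part W = X′ ∖ X. The sets F_X and F_{X′} must agree on the edges from X to the outside of X′. Their symmetric difference then consists of the chosen edges incident with W. If it is empty, the piece is empty and the classes do not change.

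Otherwise, choose a piece C containing the endpoints in W of these edges. Merge F_{X′} ∖ F_X with all classes that meet F_X ∖ F_{X′}, and discard the edges of F_X ∖ F_{X′}. We require the merged class to remain nonempty. In both cases the transition has length val_W(C) + c(F_X ∖ F_{X′}) and adds |R ∩ W ∩ C| to the count.

The nonemptiness condition says that every component built so far retains an edge leaving the prefix. This is necessary for connectivity. It is also sufficient, because only e₀ leaves V. Hence plans correspond to paths from the empty state to the states with X = V, and a shortest-path computation suffices. ∎

Algorithm 1 combines the two lemmas. Its input A is a preprocessed copy of the old optimum, and Appr is an α-additive algorithm.

**Algorithm 1** Transfer

*Input:* a unit-cost graph G, a root r, penalties π′, a subgraph A, a parameter q

1. Set 𝓛 := ∅.
2. For every 2q-simple set W and every K ⊆ W with 1 ≤ |K| ≤ q and mst(K) < ∞:
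   - add L(K) ∪ A[W] to 𝓛 if it is connected;
   - run Appr on G, rooted at a vertex of K, with penalties π′ on W ∖ K and 0 elsewhere, and add the union of its output and L(K) to 𝓛.
3. Find a plan of minimum value for π′ by Lemma 2.

*Output:* the solution given by this plan

The next lemma shows that, up to ε, the only loss is a fraction of the penalty paid by the old optimum.

**Lemma 3.** *Fix k, ε > 0 and an α-additive algorithm with α ≤ 1. For k-Change, a solution of value at most (1 + ε)opt′ + αΦ can be computed in polynomial time.*

*Proof.* Take a rational δ > 0 with δ ≤ min{ε, 1}/8. By [13], compute a solution of I′ whose value U satisfies opt′ ≤ U ≤ 2opt′. If U = 0, return it.

*Preprocessing.* Give G the new costs. For each changed edge of Opt, add a parallel copy with the old cost, and let D be the set of these copies. Then Opt, using the copies, is optimal in G + D for the old penalties. From now on this is the old instance, and c is the common cost function.

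The old optimum may cost much more than U. To remedy this, let φ(v) be the minimum of 3U and the distance from r to v in G + D. For each edge uv of Opt with max{φ(u), φ(v)} = 3U, lower its cost to |φ(u) − φ(v)|.

Only edges of Opt become cheaper, so Opt stays optimal. Every edge still costs at least the difference of φ along it. Hence a solution using a lowered edge costs at least 3U, and solutions of value below 3U are unaffected.

Every vertex of Opt is now within distance 3U of r. To see this, follow Opt towards r up to the first vertex with φ < 3U, and continue along a shortest path. Extend Opt′ by such paths to the at most k vertices of Opt whose penalty changes, and compare the result with Opt in the old instance. Changed vertices outside Opt are paid for by Opt anyway, so

c(Opt) ≤ opt′ + 3kU ≤ (3k + 1)U.

Delete the edges of G that cost more than (3k+1)U. None of them lies in Opt or Opt′. Subdivide G with parameters U and δ, only rescaling the edges of D. The resulting graph has polynomial size.

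Let A be the subdivided Opt − D, with all its vertices kept, and let B be the subdivided Opt′. Then:

- A + D is within δU of optimal for the old instance;
- val′(B) ≤ opt′ + δU;
- the set H = E(A) ∪ E(B) has at most (3k+4)U edges.

Run Algorithm 1 with the q given by Lemma 1 for μ = 2k+1 and accuracy δ/(3k+4).

*A good plan.* Lemma 1 gives a q-good partition whose port sets K_i satisfy Σ mst(K_i) ≤ δU. Let F consist of the edges of B between different parts. The active parts are those that meet B, and F connects them. Writing val′_i for val′_{W_i}, we have

val′(B) = c(F) + Σ_i val′_i(B[W_i]).

For an active part put B_i = L(K_i) ∪ B[W_i]. Every component of B[W_i] contains a port. So B_i is connected, and

val′_i(B_i) ≤ val′_i(B[W_i]) + mst(K_i). (1)

Call an active part *shared* if it meets A, and *fresh* otherwise.

For a fresh part, let C_i be the piece obtained from Appr for (W_i, K_i). Since B_i is a solution of the instance given to Appr,

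val′_i(C_i) ≤ val′_i(B_i) + mst(K_i) + απ′(W_i ∖ K_i). (2)

The sets W_i ∖ K_i of the fresh parts are disjoint and avoid A ∪ M. Their total penalty is at most Φ.

For a shared part, let C_i = L(K_i) ∪ A[W_i]. Each component of A[W_i] contains r, an endpoint of D, or an endpoint of an edge of A leaving W_i. All of these are ports, so C_i is connected and belongs to 𝓛.

To bound these pieces, we perform the reverse exchange in A + D. For all shared parts, remove the edges of A[W_i] and the vertices of W_i ∖ K_i. Then add the B_i of all shared parts.

The remaining edges of A + D meet shared parts only in ports. Each B_i connects all ports of its part, and at least one of them belongs to A. The result is therefore a solution of the old instance. By the near-optimality of A + D,

Σ_shared [c(A[W_i]) + π(W_i ∖ A)] ≤ Σ_shared [c(B_i) + π(W_i ∖ B_i)] + δU.

Both B_i and C_i contain K_i, and π = π′ on W_i ∖ K_i. Hence

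Σ_shared val′_i(C_i) ≤ Σ_shared [val′_i(B_i) + mst(K_i)] + δU. (3)

An inactive part contributes π′(W_i) both to the plan and to val′(B). By (1)–(3), the plan has value at most

val′(B) + 3δU + αΦ ≤ opt′ + 4δU + αΦ.

By Observation 1 this is below 3U, so undoing the preprocessing costs nothing. Finally, 4δU ≤ ε·opt′. ∎

For SMT we have Φ = 0, so Lemma 3 recovers three of the four schemes of [2] for an optimal old tree. When Φ is large and penalties only fall, pruning the old tree does better.

**Lemma 4.** *For k-Terminal Removal, some subtree of Opt containing r has new value at most opt′ + k(opt′ − Φ).*

*Proof.* Root Opt at r, and let Z = V(Opt) ∩ V(Opt′). The *core* is the union of the paths in Opt from r to Z. For each changed vertex t of Opt, let t̂ be the last core vertex on the path from r to t. Let Y be the set of those t̂ that are not in Z, so |Y| ≤ k.

Cut Opt at Z ∪ Y into *segments*, the maximal subtrees with no inner vertex in Z ∪ Y. The vertices of a segment outside Z ∪ Y are *private* to it. The top vertex of every segment lies in Z ∪ Y. A segment containing a second vertex of Z ∪ Y is a *link*, and any other segment is *pendant*.

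A changed vertex t of Opt outside Z ∪ Y lies in a pendant segment hanging from t̂. So the private vertices of links keep their penalties. The *net cost* of a link is its cost minus the penalties of its private vertices. Let ν be the total net cost of all links.

Deleting the edges and private vertices of the pendant segments leaves a tree T with val′(T) ≤ ν + π′(V ∖ Z). Since π′ ≤ π,

opt′ = c(Opt′) − π′(Opt′ ∖ Opt) + π′(V ∖ Z) ≥ β + π′(V ∖ Z).

Thus val′(T) − opt′ ≤ ν − β. By Observation 1, it remains to prove ν ≤ (k+1)β.

The *parent link* of y ∈ Y is the link containing the edge from y to its parent. Divide the links into k + 1 classes, some possibly empty: one for each parent link, and one for all other links. Remove the edges and private vertices of one class from Opt, and add Opt′.

We claim that the result is connected. As Opt′ connects Z, it suffices to connect each y ∈ Y to Z. If all parent links survive, follow them upwards. Otherwise only one link was removed. The vertex y has a path to Z going up and another going down the core. The removed link cannot contain edges of both, because y is not one of its inner vertices.

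This exchange changes the old value by at most β minus the net cost of the class. Since Opt is optimal, each class has net cost at most β. Summing gives ν ≤ (k+1)β. ∎

We turn to lower bounds. Let J be a PCST instance with optimum opt and total penalty Π > 0, whose root has penalty 0. For a constant δ with 1/δ integral, our reductions try every multiple w of δΠ in [0, Π]. They stop each run of the reoptimization algorithm at its polynomial time bound, and keep the best solution of J found. It therefore suffices to analyze a guess with

Π ≤ w + opt ≤ (1 + δ)Π.

A *route* is a path of m + 1 edges, each of cost x ≥ w, from a new root r to a new terminal t. Its m inner vertices are the roots of m disjoint copies of J. The *contribution* of the route to a solution consists of the costs and penalties incurred on this path and in these copies. Put y = x + opt + x/m. We use two facts.

**(R1)** The contribution is at least mΠ. Indeed, reaching j copies takes at least j edges of the path, and x + opt ≥ Π.

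**(R2)** If the whole path is used, the least possible contribution is my. A contribution of at most (1+θ)my then yields, by averaging over the copies, a solution of J of value at most opt + θy.

**Theorem 1.** *For every fixed k ≥ 1, the threshold of k-Terminal Removal is 1 + kα\*/(k + α\*).*

*Proof.* Given an α-additive algorithm, return the better of two solutions: that of Lemma 3, and the best subtree of Opt containing r, which is computed bottom-up. By Lemma 4, the error is at most

ε·opt′ + min{αΦ, k(opt′ − Φ)} ≤ (ε + kα/(k+α))·opt′.

The inequality follows by averaging the two terms with weights k/(k+α) and α/(k+α).

Conversely, suppose an algorithm has ratio 1 + θ with θ < kα\*/(k+α\*). Choose a rational α < α\* with θ < kα/(k+α). We construct an α-additive algorithm, which is a contradiction.

Let z = αΠ/k and take a route with x = w + z. Join r and t also by a second path with k + 1 edges of cost mz each. Its k inner vertices are terminals in I and have penalty 0 in I′.

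The second path has value m(Π + (k+1)z), and we claim that it is optimal for I. By (R1), no solution containing it is better. A solution that contains all terminals but omits an edge of the second path must use its other k edges and the whole path of the route. Since y ≥ Π + z, its value is at least kmz + my ≥ m(Π + (k+1)z). This proves the claim.

The choice of α means that θ(Π + z) < kz. Also y ≤ Π + z + δΠ + x/m and x ≤ 2Π. Hence constants δ and m, independent of J, can be chosen so that

(1 + θ)y < Π + (k + 1)z. (4)

On I′ the algorithm returns a solution of value at most (1+θ)my. By (R1) and (4), this solution does not contain the whole second path. It contains t, so it uses the whole path of the route. By (R2) we obtain a solution of J with error at most θy. Finally, (4) and y ≥ Π + z give θy < kz = αΠ. ∎

## 4 Edge Cost Changes and Terminal Addition

**Theorem 2.** *Terminal Addition, Edge Cost Increase, and k-Change for every fixed k ≥ 1 all have threshold 1 + α\*. Edge Cost Decrease has threshold σ\*.*

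*Proof.* The upper bound 1 + α\* follows from Lemma 3, since Φ ≤ opt′. For the lower bounds, take an algorithm with ratio 1 + θ ≤ 2, and let J and w be as in Section 3.

For Terminal Addition, join a new root r to the root of J by an edge of cost w. The solution {r} is optimal. Now make the root of J a terminal. The new optimum is w + opt, so the algorithm solves J with error at most θ(1+δ)Π.

For Edge Cost Increase, take a route with x = w and add an edge rt of cost 0. By (R1), this edge alone is optimal. Raise its cost so far that no 2-approximate solution uses it. By (R2), the algorithm solves J with error at most θy ≤ θ(1 + δ + 1/m)Π.

In both cases θ ≥ α\*, because δ and 1/m are arbitrarily small constants.

For Edge Cost Decrease, join a new root r to the root of J by an edge of cost Π, so that {r} is optimal. Lowering this cost to 0 gives an instance equivalent to J. The matching upper bound is obtained by ignoring Opt. ∎

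**Corollary 1.** *Unless P = NP, the thresholds τ_k of k-Terminal Removal satisfy*

1 < τ₁ < τ₂ < ⋯ < 1 + α\* ≤ 2 − 1/σ\* < σ\*.

*Unconditionally, a σ-approximation for PCST gives the ratio (3σ−2)/(2σ−1) + ε for removing one terminal, and (2σ−1)/σ + ε for k-Change with fixed k.*

*Proof.* Combine Theorems 1 and 2 with Observation 2. ∎

## 5 Quota Increase

The rooted k-MST problem asks for a cheapest tree containing r and at least Q vertices, under nonnegative edge costs. We call the quota Q to keep k for the size of the modification. Let ρ\* be the threshold of this problem.

**Theorem 3.** *Fix k ≥ 1. Given an optimal tree for quota Q, the problem of solving the same instance with the quota raised by at most k has threshold 2 − 1/ρ\*.*

*Proof.* For the upper bound, take a ρ-approximation algorithm. As in [5], we balance two solutions.

There is a set M of at most k + 1 vertices of Opt′, including r, such that Opt ∪ M meets the new quota. Let s be the cost of a minimum Steiner tree on M. We try all sets of this size, compute their Steiner trees exactly [9], and add them to Opt. Since c(Opt) ≤ opt′, this gives a solution of cost at most opt′ + s.

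For the second solution, compute a solution of cost U ≤ ρ·opt′, and return it if U = 0. Delete the edges that cost more than U and subdivide with parameters U and δ. Let R be the set of original vertices, and let all penalties be 0.

For all W and K as in Algorithm 1, and every feasible j, compute a ρ-approximately cheapest tree containing a fixed vertex of K and at least j vertices of R ∩ W. Add its union with L(K) to 𝓛. Each such call is a rooted k-MST instance: if the graph has N vertices, attach N leaves at cost 0 to every vertex of R ∩ W and use the quota j(N+1). Now apply Lemma 2 with the new quota as the count.

Let B be the subdivided Opt′. Lemma 1, applied to E(B) and M with accuracy δ/2 for δ ≤ 1, gives a partition with Σ mst(K_i) ≤ δU. Let F consist of the edges of B between parts. For each active part, choose the piece for W_i, K_i and j = |R ∩ W_i ∩ B|. Since L(K_i) ∪ B[W_i] is feasible for that call, the plan meets the quota and has value at most

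c(F) + Σ_i [ρ·c(B[W_i]) + (ρ+1)mst(K_i)] ≤ ρ·c(B) − (ρ−1)c(F) + (ρ+1)δU.

The union of F and all L(K_i) connects M, so s ≤ c(F) + δU. The second solution thus costs at most ρ·opt′ − (ρ−1)s + 3ρδU. Averaging the two bounds with weights (ρ−1)/ρ and 1/ρ gives (2 − 1/ρ)opt′ + 3δU, and δ is arbitrarily small.

For the lower bound, suppose that a ratio τ < 2 − 1/ρ\* is achievable when the quota grows by one. Choose a rational ρ with 1 < ρ < ρ\* and τ < 2 − 1/ρ. Then choose δ > 0 with τ(ρ + δ) < 2ρ − 1.

Let J be an instance with quota Q₀ and optimum opt. We may assume opt > 0, as the other case is decided by the edges of cost 0. By trying a geometric sequence, guess u with u ≤ opt ≤ (1+δ)u. Attach a twin to every vertex at cost 0. The quotas 2Q₀ − 1 and 2Q₀ are now both equivalent to the original one.

Join a new root r to the root of J at cost (ρ−1)u. Join it also, at cost ρu, to a path of 2Q₀ − 1 new vertices whose edges cost 0. For quota 2Q₀, this path together with r is optimal, because a tree avoiding it costs at least (ρ−1)u + opt ≥ ρu.

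For quota 2Q₀ + 1, the algorithm returns a tree of cost at most τ(ρ+δ)u < (2ρ−1)u. This tree must enter J, and it cannot afford both edges at r. It therefore contains a solution of J of cost below ρu ≤ ρ·opt. This contradicts ρ < ρ\*. ∎

Garg's 2-approximation [12] thus gives the ratio 3/2 + ε. The ratio 1.94281 of the recent preprint [19] gives 1.486.

## 6 Vertex Insertion

We return to SMT, in the model of [2]. The graph is connected and has arbitrary nonnegative costs, so an inserted vertex may shorten distances.

**Proposition 1.** *In this model, reoptimizing SMT from an optimal tree after inserting one vertex, terminal or not, has the same threshold as SMT.*

*Proof.* Take a τ-approximation for the reoptimization problem, and an SMT instance (G, S) with at least two terminals. Attach a new terminal u′ to every vertex u by an edge of cost greater than τ·c(E). Every Steiner tree must now use all these edges and span G. A minimum spanning tree is therefore optimal.

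Insert a vertex v joined at cost 0 to every u′ and to one vertex of S. The new optimum is at most that of (G, S), so a τ-approximate tree uses no edge uu′. Deleting v and all u′ from it leaves a τ-approximate Steiner tree for (G, S). The converse holds because the old tree can be ignored. ∎

## 7 Concluding remarks

Table 1 collects the results. Our algorithms are polynomial for fixed k and ε, but the exponents are very large.

| Problem | Modification | Threshold | Ratio obtained using [1, 12] |
|---|---|---|---|
| PCST | one penalty decrease | 1 + α\*/(1+α\*) | 1.308 |
| PCST | k penalty decreases | 1 + kα\*/(k+α\*) | 1 + 0.445k/(k+0.445) |
| PCST | k penalty changes and cost increases | 1 + α\* | 1.445 |
| PCST | one cost decrease | σ\* | as from scratch |
| rooted k-MST | constant quota increase | 2 − 1/ρ\* | 1.5 + ε |
| SMT | vertex insertion, shortcuts allowed | that of SMT | as from scratch |

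**Table 1.** Thresholds for constant k, given an optimal old solution.

The numerical values of α\*, σ\* and ρ\* remain open. We also do not know whether α\* = 1 − 1/σ\*. By Theorems 1 and 2, this is the same as asking whether the two formulas of [5] are the exact thresholds for PCST. Finally, Proposition 1 does not cover the insertion of a vertex that preserves all old distances. That variant has no approximation scheme unless P = NP [7], and we do not know its threshold.

## References

1. A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. Prize-collecting Steiner tree: a 1.79 approximation. STOC 2024.
2. D. Bilò. New algorithms for Steiner tree reoptimization. ICALP 2018, arXiv:1804.10791; Algorithmica 86, 2652–2675, 2024.
3. D. Bilò, H.-J. Böckenhauer, J. Hromkovič, R. Královič, T. Mömke, P. Widmayer, A. Zych. Reoptimization of Steiner trees. SWAT 2008.
4. D. Bilò, P. Widmayer, A. Zych. Reoptimization of weighted graph and covering problems. WAOA 2008.
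5. D. Bilò, A. Zych. New advances in reoptimizing the minimum Steiner tree problem. MFCS 2012.
6. A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. SIAM J. Comput. 37, 2007.
7. H.-J. Böckenhauer, K. Freiermuth, J. Hromkovič, T. Mömke, A. Sprock, B. Steffen. Steiner tree reoptimization in graphs with sharpened triangle inequality. J. Discrete Algorithms 11, 2012.
8. M. Chlebík, J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. Theoret. Comput. Sci. 406, 2008.
9. S. Dreyfus, R. Wagner. The Steiner problem in graphs. Networks 1, 1971.
10. B. Escoffier, M. Milanič, V. Paschos. Simple and fast reoptimizations for the Steiner tree problem. Algorithmic Oper. Res. 4, 2009.
11. J. Feigenbaum, C. Papadimitriou, S. Shenker. Sharing the cost of multicast transmissions. J. Comput. Syst. Sci. 63, 2001.
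12. N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. STOC 2005.
13. M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput. 24, 1995.
14. K. Goyal, T. Mömke. Robust reoptimization of Steiner trees. Algorithmica 82, 1966–1988, 2020.
15. H. Li. Reducing prize-collecting stroll and related routing problems to prize-collecting TSP. arXiv:2606.18157, 2026.
16. H. Li. Reducing asymmetric path TSP to asymmetric TSP. arXiv:2611.21453, 2026.
17. M. Schäffter. Scheduling with forbidden sets. Discrete Appl. Math. 72, 1997.
18. V. Traub, J. Vygen, R. Zenklusen. Reducing path TSP to TSP. STOC 2020, arXiv:1907.10376.
19. A 1.94281-approximation for k-MST. Preprint, arXiv:2612.22839, 2026.
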